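# One Competitive Layer Can Be Worth Ω(n / log n) Piecewise Linear Feedforward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many feedforward layers does it take to replace one stage of competition between neurons? [Maass, 2000a] showed that winner-take-all costs a perceptron quadratically many gates, but only two layers. We prove *exponential* lower bounds for other forms of competition. They hold for feedforward circuits with arbitrary real weights and piecewise linear gates, such as threshold gates, rectifiers and winner-take-all gates.

- Let $n$ threshold-linear neurons inhibit each other with strength $q^{(i-j)^2}$. For $q=1$ this layer computes winner-take-all. For *every* $0<q<1$, a circuit of depth $L$ needs at least $2^{n/L-1}$ comparisons to decide whether a given neuron is active in the steady state. With polynomially many comparisons it therefore needs depth $\Omega(n/\log n)$.

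- The phenomenon persists for approximate computation and for typical weights. Perturb any symmetric inhibitory weights in $[0,1]$ at random by $1/\mathrm{poly}(n)$, keeping the layer stable. With high probability, circuits with polynomially many comparisons then need depth $\Omega(\log(1/\varepsilon)/\log n)$ to reach worst-case error $\varepsilon\ge e^{-n/2000}$. For weak inhibition this is *optimal*, and it is attained by simply letting the layer settle.

- A layer of three-input winner-take-all gates that pass on the winning value is worth *exactly two* layers of rectifiers. One can simulate $L$ such layers by $2L$ rectifier layers with twice as many gates, whereas exact simulation by $2L-1$ layers can require exponentially many.

The lower bounds do not cover smooth sigmoidal gates or multiplication gates.

# 1 Introduction

[Maass, 2000a] argues that competition is a stronger computational resource than the perceptron, at similar cost in hardware. The lower bound behind this view says that a threshold circuit needs $\binom n2+n$ gates for winner-take-all on $n$ inputs. This gap vanishes once gates may pass on analog values, because a tournament of rectifiers finds the largest input with $O(n)$ gates in depth $O(\log n)$. For rectifier circuits of fixed depth, [Safran et al., 2024] and [Safran, 2026] prove lower bounds for the maximum, but beyond one hidden layer these are at most quadratic. Moreover, two hidden layers suffice for every rectifier circuit if size is disregarded [Brunck et al., 2026].

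Cortical circuits and analog chips implement competition by *lateral inhibition* ([Lazzaro et al., 1989], [Hahnloser et al., 2000]). The standard model goes back to [Hartline and Ratliff, 1958], and it is also used for sparse coding [Rozell et al., 2008]. Winner-take-all is the special case in which all neurons inhibit each other with strength 1. We show in section 2 that the picture changes completely when inhibition decays with distance according to a Gaussian profile, however slowly. A single competitive layer can then not be replaced by $o(n/\log n)$ feedforward layers of polynomial size, even if these may contain winner-take-all gates. Section 3 determines the depth needed for approximation. Section 4 returns to ideal winner-take-all gates and shows that each layer of them can save two layers of rectifiers.

Exponential tradeoffs between size and depth are known for functions that are built to oscillate along a line ([Telgarsky, 2016], [Arora et al., 2018]). That method also applies to specially designed, ill-conditioned sparse coding problems, whose solution paths have exponentially many pieces [Mairal and Yu, 2012]. Our bounds need no such design, and they hold for arbitrarily weak inhibition. Networks obtained by unrolling and retraining a settling process [Gregor and LeCun, 2010] can have an error that decays geometrically with depth [Chen et al., 2018], and [Liu et al., 2019] give a lower bound of this form within one such architecture. Section 3 gives one for all piecewise linear architectures.

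Our proofs look for a small region on which the circuit is affine but the target function is not. Related ideas appear in [Yao, 1982] for parallel linear decision trees, in [Maass, 2000b] for threshold circuits, and in [Safran, 2026] for removing a layer of rectifiers. What we add is that a competitive layer offers two ways to fix the state of each neuron. Fixing $O(\log s)$ neurons in the right way disables a whole layer of $s$ comparisons.

**The circuit model.** A *piecewise linear gate with $h$ tests* is a function $\Gamma:\mathbb R^a\to\mathbb R^b$ together with $h$ affine functions on $\mathbb R^a$, called its tests or comparisons. On each set where the signs ($-$, $0$ or $+$) of all tests are constant, $\Gamma$ has to agree with an affine map. It need not be continuous. A threshold gate has one test, and so does a rectifier $[u]_+=\max(u,0)$. The $k$-winner-take-all and soft winner-take-all gates of [Maass, 2000a] have $\binom a2$ tests, as do gates that sort their inputs or output their maximum.

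A *circuit of depth $L$* consists of $L$ layers of such gates. Each input of a gate is an arbitrary real affine combination of the circuit inputs and the outputs of *all* earlier layers. The circuit output is an affine combination of the circuit inputs and all gate outputs.

# 2 Lateral Inhibition with Digital Output

Let $W$ be a symmetric $n\times n$ matrix of inhibitory weights, with entries in $[0,1]$ and zero diagonal. The *steady state* of the layer on input $x\in\mathbb R^n$ is the solution $y=y(x)$ of

$$y_i=\Big[x_i-\sum_{j}W_{ij}\,y_j\Big]_+\qquad (i=1,\dots,n).\tag{1}$$

Neuron $i$ is a *winner* if $y_i>0$. With $A=I+W$, equation (1) is equivalent to the existence of a vector $v$ with

$$x=Ay-v,\qquad y\ge 0,\quad v\ge0,\quad y_iv_i=0\ \text{ for all } i.\tag{2}$$

We call the layer *stable* if $A$ is positive definite. In that case (2) is the optimality condition for minimizing the strictly convex function $\frac12y^TAy-x^Ty$ over $y\ge0$. Hence the steady state exists and is unique.

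**Theorem 1.** *Let $0<q<1$ and $W_{ij}=q^{(i-j)^2}$ for $i\ne j$. This layer is stable. Suppose that a circuit with $s_\ell$ tests on layer $\ell$ $(\ell=1,\dots,L)$ outputs $1$ if neuron $1$ is a winner and $0$ otherwise, for all $x\in[-1,1]^n$ outside a set of measure $0$. Then*

$$\sum_{\ell=1}^L\big\lceil\log_2(s_\ell+1)\big\rceil\ \ge\ n .$$

*In particular, some layer has at least $2^{n/L-1}$ tests. The same holds for circuits that compute $y_1$.*

**Remarks**

1. Both ends of this family are easy. For $q=0$ the layer consists of $n$ independent rectifiers. For $q=1$ it computes winner-take-all: if the largest input is unique and positive, then its neuron is the only winner.

2. The steady state has only $2^n$ linear pieces, as many as a single layer of $n$ rectifiers. So the total number of pieces gives no bound on the depth.

3. The proof works for any neuron in place of neuron 1. It applies to every stable layer for which all square submatrices of $A$ are nonsingular.

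We use the description of (2) by complementary cones (see [Cottle et al., 1992]). The two *generators* of neuron $i$ are the column $A_i$ of $A$ and the negative unit vector $-e_i$. From (2) we read off:

> $(*)$ If $x$ is a nonnegative combination of generators, at most one for each neuron, then $y_i(x)$ is the coefficient of $A_i$ in this combination.

A set $G$ of generators is *admissible* if it contains at most one generator of each neuron and none of neuron 1. A generator is *available* if it belongs to a neuron other than 1 that is not represented in $G$. There are $2(n-1-|G|)$ available generators, and adding one of them keeps $G$ admissible.

**Proof of Theorem 1:** We have $A_{ij}=q^{i^2}q^{j^2}u_i^{\,j}$ with distinct positive numbers $u_i=q^{-2i}$. A singular $k\times k$ submatrix of $A$ would give a nonzero polynomial with at most $k$ terms and $k$ positive roots. This contradicts Descartes' rule of signs, so all square submatrices are nonsingular.

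The eigenvalues of $A$ are continuous in $q$, equal 1 at $q=0$, and never vanish for $0<q<1$. Hence the layer is stable. Furthermore, the determinant of any $n$ generators is, up to sign, a minor of $A$ or 1. Therefore

$$\text{a nonzero linear form vanishes on at most } n-1 \text{ of the } 2n \text{ generators.}\tag{3}$$

Put $r_\ell=\lceil\log_2(s_\ell+1)\rceil$, and assume for a contradiction that $\sum_\ell r_\ell\le n-1$. For $\ell=0,\dots,L$ we construct

- an admissible set $G$ with $|G|\le r_1+\dots+r_\ell$,
- a nonnegative combination $p$ of the generators in $G$, and
- an open ball $N\subseteq[-1,1]^n$ around $p$ on which the outputs of the first $\ell$ layers are affine functions of $x$.

For $\ell=0$ take $G=\emptyset$, $p=0$ and the open unit ball.

Suppose that this has been done for $\ell-1$. On $N$, each test of layer $\ell$ is an affine function of $x$. Call a test *critical* if it is not constant on $N$, but its linear part vanishes on all of $G$. By (3), the linear part of a critical test vanishes on at most $n-1-|G|$ available generators, that is, on at most half of them. By averaging, we can add an available generator to $G$ so that at most half of the critical tests stay critical. Since $s_\ell<2^{r_\ell}$, none is left after at most $r_\ell$ additions. Our assumption ensures that $|G|<n-1$ before each addition, so available generators exist.

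Every nonconstant test of layer $\ell$ is now a nonconstant affine function of the coefficients $t_g$ in

$$p'=p+\sum_{g\in G}t_g\,g .$$

Choose small positive $t_g$ so that $p'\in N$ and none of these tests vanishes at $p'$. On a small ball around $p'$ inside $N$, all tests of layer $\ell$ have constant sign. Hence the outputs of layer $\ell$ are affine there, which completes the step.

At the end the circuit output is affine on a ball $N$ around $p$. Extend $G$ to a set that has exactly one generator of each neuron. By (3) this set is a basis. Adding small positive combinations of it to $p$ therefore gives a nonempty open subset of $N$. By $(*)$, we have $y_1>0$ on this subset if we chose $A_1$ for neuron 1, and $y_1=0$ if we chose $-e_1$.

Thus the circuit output vanishes almost everywhere on one nonempty open subset of $N$, and is positive almost everywhere on another. No affine function does this, so $\sum_\ell r_\ell\ge n$. Finally, $r_\ell\ge n/L$ for some $\ell$, and for this layer $s_\ell\ge2^{r_\ell-1}$. ∎

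# 3 Lateral Inhibition with Analog Output

In a physical circuit the weights are never exactly as designed, and the output is needed only to finite precision. We model the first point in the manner of smoothed analysis [Spielman and Teng, 2004]. Let $0<\sigma\le1$, and let $W^0$ be *any* symmetric matrix with zero diagonal and entries in $[0,1-\sigma]$. We say that $W$ arises from $W^0$ by *mismatch $\sigma$* if $W_{ij}=W_{ji}$ is uniformly distributed in $[W^0_{ij},W^0_{ij}+\sigma]$, independently for all $i<j$.

**Theorem 2.** *Let $n\ge200$, and let $W$ arise from $W^0$ by mismatch $\sigma$. With probability at least $1-2^{-n}$ the following holds for all $s\ge n$ and $0<\varepsilon<1$. If the layer is stable, then every circuit of depth $L\ge1$ with at most $s$ tests per layer that approximates $y_1$ within $\varepsilon$ on all of $[-1,1]^n$ satisfies*

$$L\ \ge\ \min\Big\{\frac{\ln(1/\varepsilon)}{7\ln(s/\sigma)},\ \frac{n}{2000\ln s}\Big\}.$$

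**Remarks**

1. *For weak inhibition the bound is optimal up to a constant factor.* Let $\kappa<1$ bound the row sums of $W$, so that the layer is stable. The settling process $y^{(0)}=0$, $y^{(t+1)}=[x-Wy^{(t)}]_+$ contracts by the factor $\kappa$ in the maximum norm, and the steady state satisfies $0\le y_i\le1$. Hence $L$ layers of $n$ rectifiers achieve error $\kappa^L$.

   Now take $W^0=0$ and $\sigma=n^{-2}$, so that $\kappa\le1/n$. Allow $s=n^a$ tests per layer, where $a\ge1$, and let $e^{-n/2000}\le\varepsilon\le1/n$. With probability at least $1-2^{-n}$, the least possible depth $L$ satisfies
   $$\frac1{7(a+2)}\cdot\frac{\ln(1/\varepsilon)}{\ln n}\ \le\ L\ \le\ \Big\lceil\frac{\ln(1/\varepsilon)}{\ln n}\Big\rceil .$$
   Thus no piecewise linear circuit with polynomially many tests is faster than the settling process by more than a constant factor.

2. *Some mismatch is necessary.* Suppose that $W_{ij}=\beta\in(0,1)$ for all $i\ne j$, and put $\theta=\beta\sum_jy_j$. Let $T_k$ be the sum of the $k$ largest inputs. Then (1) gives
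   $$y_i=\frac{[x_i-\theta]_+}{1-\beta},\qquad \theta=\max_{0\le k\le n}\frac{T_k}{k+(1-\beta)/\beta}.$$
   So a sorting gate, a maximum gate and a rectifier compute $y_1$ exactly, in depth 3 with $O(n^2)$ tests. For $\beta=1/2$ the layer stays stable under mismatch $n^{-10}$. With high probability this tiny mismatch raises the depth for exact computation with polynomially many tests from 3 to $\Omega(n/\log n)$.

The proof needs a quantitative substitute for (3). Put $\eta=(\sigma/n)^3$. A generator $g$ is *large* for a unit vector $w$ if $|w\cdot g|\ge\eta$. All norms below are Euclidean, and every generator has norm at most $\sqrt n$.

**Lemma.** *With probability at least $1-2^{-n}$, every unit vector has more than $n/8$ large generators.*

**Proof:** We use a standard net argument from random matrix theory (see for example [Litvak et al., 2005]). Let $k=\lfloor n/8\rfloor$. For each set $B$ of $k$ indices, fix an $\eta$-net of the unit sphere of $\mathbb R^B$ with at most $(3/\eta)^k$ points.

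Suppose that $w$ has at most $k$ large generators. Choose $B$ so that it contains all $i$ with $|w_i|\ge\eta$. Deleting the coordinates outside $B$ and normalizing moves $w$ by at most $2\eta\sqrt n$. Hence some point $v$ of the net for $B$ satisfies $\|w-v\|\le3\eta\sqrt n$. Let $J$ be the set of all $i\notin B$ for which $A_i$ is not large for $w$. Then $|J|\ge3n/4$ and

$$|A_i\cdot v|\le\eta+3\eta n\le4\eta n\qquad\text{for all } i\in J.\tag{4}$$

Now fix $B$, $v$ and $J$. For $i\notin B$ the numbers $A_i\cdot v=\sum_{j\in B}W_{ij}v_j$ depend on disjoint sets of random weights, so they are independent. Some $|v_j|$ is at least $1/\sqrt n$, so each of them has density at most $\sqrt n/\sigma$. Thus (4) has probability at most $(8\eta n^{3/2}/\sigma)^{3n/4}$. Summing over $B$, $J$ and $v$ bounds the probability of failure by

$$4^n\Big(\frac3\eta\Big)^{n/8}\Big(\frac{8\eta n^{3/2}}{\sigma}\Big)^{3n/4}\le\big(22\,\sigma^{9/8}n^{-3/4}\big)^n\le2^{-n}.\qquad\blacksquare$$

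**Proof of Theorem 2:** Assume the conclusion of the Lemma, and assume that $L\ln s\le n/2000$. We have to show that $\varepsilon\ge(\sigma/s)^{7L}$. Put

$$r=\lceil32\ln(2s)\rceil,\qquad \gamma=\frac{\eta}{8sn^{3/2}} .$$

Since $s\ge n\ge200$, we have $r\le37\ln s$ and $\gamma\ge\sigma^3/s^6$. It also follows that $2(Lr+1)\le n/16$.

For $\ell=0,\dots,L$ we construct an admissible set $G$ with $|G|\le\ell r$ and a nonnegative combination $p$ of its elements. We require that the closed ball of radius $\gamma^\ell$ around $p$ lies in $[-1,1]^n$, and that the outputs of the first $\ell$ layers are affine on it. We start with $G=\emptyset$ and $p=0$.

Suppose that this has been done for $\ell-1$, and let $\rho=\gamma^{\ell-1}$. On the current ball, each nonconstant test of layer $\ell$ is a positive multiple of a function $\tau(x)=w\cdot x+b$ with $\|w\|=1$.

At any time at most $2(Lr+1)\le n/16$ generators are unavailable. By the Lemma, each such $w$ therefore has at least $n/16$ large generators among the at most $2n$ available ones. By averaging, for any collection of these tests some available generator is large for at least $1/32$ of them. We add $r$ generators $g_1,\dots,g_r$ to $G$ one at a time, each chosen in this way for the tests not yet covered. Since $s(31/32)^r<1$, every nonconstant test has a large generator among $g_1,\dots,g_r$.

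Let $\delta=\rho/(2n^{3/2})$. Choose $t_1,\dots,t_r$ independently and uniformly from $[0,\delta]$, and set

$$p'=p+\sum_{k=1}^r t_kg_k .$$

Since $r\le n$, we have $\|p'-p\|\le\rho/2$. For each normalized test $\tau$, some $t_k$ has a coefficient of absolute value at least $\eta$ in $\tau(p')$. Therefore

$$\Pr\big[\,|\tau(p')|\le\gamma\rho\,\big]\le\frac{2\gamma\rho}{\eta\delta}=\frac1{2s}.$$

Fix $p'$ so that none of these at most $s$ events occurs. The closed ball of radius $\gamma\rho$ around $p'$ lies in the previous ball, and all tests of layer $\ell$ have constant sign on it. This completes the step.

At the end the circuit output is affine on the closed ball of radius $\gamma^L$ around $p$. Put $t=\gamma^L/\sqrt n$, so that both points $p\pm tA_1$ lie in this ball. By $(*)$ we have $y_1(p)=0$ and $y_1(p+tA_1)=t$. Since $y_1\ge0$ everywhere,

$$y_1(p+tA_1)-2y_1(p)+y_1(p-tA_1)\ \ge\ t .$$

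The same second difference of the circuit output is 0. Hence $4\varepsilon\ge t$, and

$$\varepsilon\ \ge\ \frac{\gamma^L}{4\sqrt n}\ \ge\ \frac{\sigma^{3L}}{s^{6L+1}}\ \ge\ \Big(\frac\sigma s\Big)^{7L}.\qquad\blacksquare$$

# 4 A Lower Bound Result for Circuits of Winner-Take-All Gates

[Maass, 2000a] shows that one $k$-winner-take-all gate does the work of two layers of threshold gates. We now ask whether such a saving accumulates when competitive layers are stacked. An *analog winner-take-all gate* outputs the largest of its inputs.[1] With three inputs it can be computed by two rectifiers in series:

$$u=a+[b-a]_+,\qquad \max(a,b,c)=u+[c-u]_+ .$$

So $L$ layers of these gates can be replaced by $2L$ layers with twice as many rectifiers. The next result shows that this depth is *optimal* for circuits of subexponential size.

**Theorem 3.** *Let $L\ge2$, $n\ge1$ and $m=4n(L-1)+2$. There is a function $F:\mathbb R^m\to\mathbb R$, computed in depth $L$ by fewer than $m^2$ analog winner-take-all gates with three inputs each, such that:*

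*(a) every rectifier circuit of depth $2L-1$ that computes $F$ exactly on a neighborhood of $0$ has at least $(4/3)^n$ gates;*

*(b) every circuit of depth $L-1$ with arbitrary piecewise linear gates that computes $F$ exactly on a neighborhood of $0$ has at least $(4/3)^n$ tests.*

**Remarks**

1. By [Brunck et al., 2026], every rectifier circuit is equivalent to one with two hidden layers. Hence $2L$ rectifier layers suffice, with a constant factor in size, for analog winner-take-all gates with any bounded number of inputs.

2. Although a single winner-take-all stage is a universal approximator [Maass, 2000a], part (b) shows that for exact computation each additional stage can save exponentially in size.

**Proof of Theorem 3:** Group the indices $1,\dots,m$ into consecutive pairs, and the pairs into $L$ consecutive *stages*. Each of the first $L-1$ stages has $2n$ pairs, and the last stage is the pair $(m-1,m)$. For $d=1,\dots,m$ define

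$$\phi_d(a,b)=\sum_{k=1}^{2m+2}k^{d+1}\max(a,\ b-ka,\ ka-b).$$

This function is positively homogeneous. For $j\in\{1,\dots,2m+2\}$ it satisfies

$$\phi_d(1,j)-\phi_d(-1,-j)=\sum_k k^{d+1}\big(\max(1,|j-k|)-|j-k|\big)=j^{d+1}.\tag{5}$$

Define recursively

$$\xi_d=x_d-\sum_{(i,i')}\phi_d(\xi_i,\xi_{i'}),\qquad F(x)=\max(0,\xi_{m-1},\xi_m),$$

where the sum runs over all pairs in the stages before that of $d$. The $2m+2$ maxima belonging to a pair are shared by all $d$. So $F$ is computed in depth $L$ by $(m-2)(m+1)+1<m^2$ gates.

Let $F_\ell$ be the function obtained by the same construction from the stages $\ell,\dots,L$ alone, with the indices unchanged. Then $F_1=F$ and $F_L(a,b)=\max(0,a,b)$. For $\ell<L$, write the input of $F_\ell$ as $(u,z)$, where $u=(u_1,\dots,u_{2n})$ lists the pairs of stage $\ell$. Then

$$F_\ell(u,z)=F_{\ell+1}\big(z-h(u)\big),\qquad h_d(u)=\sum_{i=1}^{2n}\phi_d(u_i).\tag{6}$$

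Call a function *shallow* if it is an affine function plus a linear combination of rectified affine functions. Write $f'(v)$ for the one-sided derivative of $f$ in direction $v$ at some fixed point. Since $[t]_+-[-t]_+=t$,

$$f'(v)-f'(-v)\ \text{ is linear in } v \text{ whenever } f \text{ is shallow.}\tag{7}$$

For $F_L$ at the origin this difference equals 1 at each of $(1,0)$, $(0,1)$ and $(1,1)$. So $F_L$ is not shallow on any neighborhood of 0.[2] Part (a) now follows by applying the next claim $L-1$ times.

**Claim.** *Let $\ell<L$. If a rectifier circuit of depth $D\ge2$ with fewer than $(4/3)^n$ gates computes $F_\ell$ near $0$, then a rectifier circuit of depth $D-2$ with no more gates computes $F_{\ell+1}$ near $0$.*

Let $N$ be an open neighborhood of 0 on which the circuit is correct. We move a point $p=(u,h(u))$ within $N$, starting from $u=0$. A *step* takes a pair $u_i$ that has not been used yet, and changes it from 0 to $\epsilon v$. Here $\epsilon>0$ is small, and $v$ is one of the $4(m+1)$ vectors $\pm(1,j)$ with $1\le j\le2m+2$. By homogeneity, $h_d(u)$ changes by $\epsilon\phi_d(v)$.

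Consider a layer in which the input of every gate has, on $N$, the form

$$g(u,z)=\lambda\cdot z+f(u)\qquad\text{with } f \text{ shallow.}\tag{8}$$

Call a gate of this layer *critical* if $\lambda\ne0$ and $g(p)=0$. For small $\epsilon$, a step changes $g(p)$ by exactly $\epsilon\Delta(v)$, where

$$\Delta(v)=\sum_d\lambda_d\,\phi_d(v)+f'(v)$$

and the derivative is taken in the coordinates of $u_i$. By (5) and (7) there are numbers $\alpha,\beta$ such that

$$\Delta(1,j)-\Delta(-1,-j)=\alpha+\beta j+\sum_d\lambda_d\,j^{d+1}.$$

For a critical gate this is a nonzero polynomial in $j$ of degree at most $m+1$. It is therefore nonzero for at least $m+1$ of the values of $j$. Hence $\Delta(v)\ne0$ for at least a quarter of the choices of $v$.

By averaging, some $v$ makes at least a quarter of the critical gates noncritical. We take $\epsilon$ so small that $p$ stays in $N$ and no nonzero gate input becomes 0. As there are fewer than $(4/3)^n$ gates, the layer has no critical gate after $n$ steps.

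The first layer has the form (8), since its inputs are affine. We spend $n$ steps on it. We then shrink $N$ to a neighborhood of $p$ on which all first-layer inputs with $\lambda\ne0$ have constant sign. On this neighborhood each first-layer output is either affine or a rectified affine function of $u$ alone. Hence the *second* layer now has the form (8), and we spend the remaining $n$ steps on it.

Now fix $u$, and let $z$ vary near $h(u)$. Every gate in the first two layers has an input that is either independent of $z$, or affine in $z$ and of constant sign. The outputs of these two layers are therefore affine in $z$, and can be absorbed into the later weights. By (6), translating $z$ by $h(u)$ gives a circuit of depth $D-2$ for $F_{\ell+1}$ near 0. This proves the Claim and part (a).

For part (b), suppose that the circuit has fewer than $(4/3)^n$ tests. The tests of its first layer are affine, so they have the form (8). After $n$ steps none of them is critical. For the resulting fixed $u$ they all have constant sign for $z$ near $h(u)$, so the first layer is affine in $z$ there. Thus we can pass from $F_\ell$ to $F_{\ell+1}$ while removing one layer. After $L-1$ repetitions $F_L$ would be affine near 0, which is false. ∎

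# 5 Conclusions

The advantage of competition over feedforward computation can be much larger than the quadratic gap of [Maass, 2000a]. Theorem 1 shows that a single layer with Gaussian lateral inhibition needs nearly linear depth in any piecewise linear circuit with polynomially many tests. This holds even if the circuit has winner-take-all gates at its disposal and only has to identify one neuron as winner or loser.

Theorem 2 shows that a large depth is typical when high precision is required. Perfectly uniform inhibition has a shortcut of constant depth, but an inverse polynomial mismatch of the weights destroys it. For weak random inhibition, letting the layer settle is optimal in depth up to a constant factor. Theorem 3 shows that even three-input winner-take-all gates can halve the depth of a rectifier circuit, however many layers it has.

Our results do not give a growing lower bound on depth for a fixed error $\varepsilon$. Nor do they decide whether a single analog winner-take-all gate with $n$ inputs has exact rectifier circuits of constant depth and polynomial size. It also remains open whether smooth sigmoidal gates or multiplication can shorten the settling of a typical competitive layer.

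## Footnotes

[1] Applied to weighted sums, this is the maxout unit of [Goodfellow et al., 2013].

[2] That one layer of rectifiers cannot compute $\max(0,a,b)$ is due to [Mukherjee and Basu, 2017].

# References

[Arora et al., 2018] Arora, R., Basu, A., Mianjy, P., Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *Int. Conf. on Learning Representations*.

[Brunck et al., 2026] Brunck, F., Hertrich, C., Ruess, K., Stade, J., Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.

[Chen et al., 2018] Chen, X., Liu, J., Wang, Z., Yin, W. (2018). Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *Advances in Neural Information Processing Systems*, vol. 31.

[Cottle et al., 1992] Cottle, R. W., Pang, J.-S., Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press.

[Goodfellow et al., 2013] Goodfellow, I., Warde-Farley, D., Mirza, M., Courville, A., Bengio, Y. (2013). Maxout networks. *Int. Conf. on Machine Learning*.

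[Gregor and LeCun, 2010] Gregor, K., LeCun, Y. (2010). Learning fast approximations of sparse coding. *Int. Conf. on Machine Learning*.

[Hahnloser et al., 2000] Hahnloser, R., Sarpeshkar, R., Mahowald, M. A., Douglas, R. J., Seung, H. S. (2000). Digital selection and analogue amplification coexist in a cortex-inspired silicon circuit. *Nature*, vol. 405, 947–951.

[Hartline and Ratliff, 1958] Hartline, H. K., Ratliff, F. (1958). Spatial summation of inhibitory influences in the eye of Limulus, and the mutual interaction of receptor units. *J. General Physiology*, vol. 41, 1049–1066.

[Lazzaro et al., 1989] Lazzaro, J., Ryckebusch, S., Mahowald, M. A., Mead, C. A. (1989). Winner-take-all networks of $O(n)$ complexity. *Advances in Neural Information Processing Systems*, vol. 1, 703–711.

[Litvak et al., 2005] Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, vol. 195, 491–523.

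[Liu et al., 2019] Liu, J., Chen, X., Wang, Z., Yin, W. (2019). ALISTA: Analytic weights are as good as learned weights in LISTA. *Int. Conf. on Learning Representations*.

[Maass, 2000a] Maass, W. (2000). Neural computation with winner-take-all as the only nonlinear operation. *Advances in Neural Information Processing Systems*, vol. 12.

[Maass, 2000b] Maass, W. (2000). On the computational power of winner-take-all. *Neural Computation*, vol. 12, 2519–2535.

[Mairal and Yu, 2012] Mairal, J., Yu, B. (2012). Complexity analysis of the Lasso regularization path. *Int. Conf. on Machine Learning*.

[Mukherjee and Basu, 2017] Mukherjee, A., Basu, A. (2017). Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073.

[Rozell et al., 2008] Rozell, C. J., Johnson, D. H., Baraniuk, R. G., Olshausen, B. A. (2008). Sparse coding via thresholding and local competition in neural circuits. *Neural Computation*, vol. 20, 2526–2563.

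[Safran, 2026] Safran, I. (2026). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.

[Safran et al., 2024] Safran, I., Reichman, D., Valiant, P. (2024). How many neurons does it take to approximate the maximum? *ACM-SIAM Symp. on Discrete Algorithms*. arXiv:2307.09212.

[Spielman and Teng, 2004] Spielman, D. A., Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, vol. 51, 385–463.

[Telgarsky, 2016] Telgarsky, M. (2016). Benefits of depth in neural networks. *Conf. on Learning Theory*.

[Yao, 1982] Yao, A. C. (1982). On parallel computation for the knapsack problem. *J. ACM*, vol. 29, 898–903.
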